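\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Attn}{\mathtt{Attn}}
\newcommand{\Lip}{\mathtt{Lip}}
\newcommand{\sm}{\mathtt{sm}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{How Much Attention Can a Token Receive? Sharp Local Lipschitz Bounds for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Local Lipschitz Bounds for Transformers}
\institute{}
\maketitle

\begin{abstract}
We prove a distribution-dependent bound on the Jacobian of dot-product self-attention that never exceeds the bound of Yudin et al.\ and can be smaller by a factor of order $\sqrt N$ on sequences of length $N$. Its dependence on the attention map is optimal up to a constant factor. We combine it with a new inequality for the total attention that one token can receive. Together with matching lower bounds, this determines the Lipschitz constant of every unmasked head on a ball up to absolute constants, for all weights, dimensions, radii and lengths $N\geqslant3$. In particular, we obtain the exact mean-field exponent for every query--key matrix. For the worst case over weights of given norm we also find the exact leading constant, uniformly as the length and the logit scale grow.
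\end{abstract}

\section{Introduction}

This paper studies the Euclidean Lipschitz constant of dot-product self-attention \cite{vaswani}. Yudin, Kudriashov, Gaponov and Rakhuba \cite{yudin} bounded the spectral norm of its Jacobian in terms of the most sensitive \emph{row} of the attention map. Their bound can grow linearly in the sequence length $N$, although the true growth is at most of order $\sqrt N$ \cite{castin}. Bounds that do not depend on $N$ are also known \cite{castin,gibson}, but their exponents match the known lower bounds only for special weights. We close both gaps by following the \emph{columns} of the attention map, which record how much attention each token receives.

Our results are the following.
\begin{itemize}
\item We bound the column sums of the attention map by a quantity that depends on neither the length nor the dimension. The bound is sharp for every query--key matrix (Theorem~\ref{th:column}).
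\item We prove a Jacobian bound that is at least as strong as the main bound of \cite{yudin} at every input (Theorem~\ref{th:main}). It also improves the bounds of \cite{castin,gibson}, and its dependence on the attention map is optimal up to a factor of $13$ (Proposition~\ref{prop:everyP}).
\item We determine the Lipschitz constant of each individual head on a ball, up to absolute constants (Theorem~\ref{th:head}). This closes the exponential gap left in \cite{castin} for the mean-field regime (Corollary~\ref{cor:meanfield}).
\item We compute the worst case over weights of given norm up to a factor $1+o(1)$. The answer has four regimes (Theorem~\ref{th:phase}).
\end{itemize}

\section{Related Work}

Kim et al.\ \cite{kim} computed the Jacobian of self-attention and showed that it is unbounded. Castin, Ablin and Peyr\'e \cite{castin} restricted the tokens to a ball. They proved an $\mathcal O(\sqrt N)$ upper bound, stated a length-independent bound that follows from \cite{geshkovski}, and derived lower bounds from real eigenvectors of the query--key matrix. Yudin et al.\ \cite{yudin} brought the attention distribution into the estimate and lowered the constant in the $\mathcal O(\sqrt N)$ bound.

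Two later papers are close to ours. Gibson and Reisinger \cite{gibson} proved a Wasserstein estimate that halves the exponent of the length-independent bound. Emadi \cite{emadi} computed the $\ell_\infty\to\ell_1$ norm of the softmax Jacobian and deduced a distribution-dependent bound in the max-over-tokens norm. Section~\ref{sec:compare} compares these results with ours. Logit scales of order $\log N$, at which the regimes of Theorem~\ref{th:phase} change, also arise in work on the concentration of attention; see \cite{hayase} and its references.

We borrow several ideas. The splitting of the differential into three terms and the use of the attention-weighted covariance appear in \cite{castin}. Our lower bounds develop the unbalanced clusters of \cite{castin} and the zero token of \cite{kim}. Column sums are used in \cite[Proposition~2]{yudin} to bound the norm of the attention map. The proof of Theorem~\ref{th:column} applies the classical Gibbs variational inequality, and the new step is to use a column of the attention map as the trial distribution. The proof of Theorem~\ref{th:head} uses a standard information-theoretic bound on the variance of log-probabilities, which we reprove.

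\section{Notation and Background}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\sigma_k$ is the $k$-th largest singular value. We consider one head and omit its index. For $X\in\R^{N\times D}$ with rows $x_1^\top,\dots,x_N^\top$,
\begin{equation}
\Attn(X)=PXW,\qquad P=\sm(XAX^\top),\qquad A=W^Q(W^K)^\top/\sqrt d,
\end{equation}
where $\sm$ is the row-wise softmax and $W^Q$, $W^K$, $W=W^V$ lie in $\R^{D\times d}$. Every $D\times D$ matrix of rank at most $d$ can occur as $A$.

Let $\J(X)$ be the Jacobian of $\Attn$, and let $B_R^N=\{X:\|x_i\|\leqslant R\text{ for all }i\}$. This set is convex with nonempty interior, so the Lipschitz constant in the Frobenius norm is
\begin{equation}
\Lip(\Attn;B_R^N)=\max_{X\in B_R^N}\|\J(X)\|.
\end{equation}
We call $\beta=\|A\|R^2$ the \emph{logit scale}.

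For a probability vector $p$, let $\M(p)=\diag(p)-pp^\top$ be the softmax Jacobian. The form $y^\top\M(p)y$ is the variance of $y$ under $p$. We have $0\preceq\M(p)\preceq\diag(p)$, and Gershgorin's theorem gives $\|\M(p)\|\leqslant1/2$ \cite{nair,yudin}. To row $i$ we attach
\begin{equation}
\begin{gathered}
q_i=A^\top x_i,\qquad m_i=\textstyle\sum_jP_{ij}x_j,\qquad M_i=\M(P_{i,:}),\\
C_i=X^\top M_iX,\qquad T_i=M_iXW.
\end{gathered}
\end{equation}
Thus $C_i$ is the covariance of the tokens under $P_{i,:}$, and the $j$-th row of $T_i$ is $P_{ij}(x_j-m_i)^\top W$.

Perturb $X$ by a matrix $E$ with rows $\varepsilon_j^\top$. To first order, the logits $Xq_i$ of row $i$ change by $XA^\top\varepsilon_i+Eq_i$. The chain rule gives the known formula \cite{kim,castin}
\begin{equation}\label{eq:diff}
(\J(X)E)_i=\underbrace{W^\top\textstyle\sum_jP_{ij}\varepsilon_j}_{\text{value term}}
+\underbrace{W^\top C_iA^\top\varepsilon_i}_{\text{query term}}
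+\underbrace{T_i^\top Eq_i}_{\text{key term}}.
\end{equation}

\section{Refined bounds on the columns of the attention map}

Each row of $P$ sums to one, but a column can have a much larger sum. The corresponding token is often called an attention sink \cite{xiao}. On $B_R^N$ all logits lie in $[-\beta,\beta]$, so $P_{ij}\leqslant e^{2\beta}/N$ and every column sum is at most $e^{2\beta}$. This argument ignores the fact that the tokens attending to a sink are also keys, and so compete with it. The next quantity accounts for this competition.

\begin{definition}\label{def:gamma}
For $A\in\R^{D\times D}$, $R>0$ and $N\geqslant1$, put
\begin{equation}
\gamma(A)=\frac12\max_{\|x\|,\|y\|\leqslant1}x^\top A(y-x)
=\frac12\max_{\|x\|\leqslant1}\bigl(\|A^\top x\|-x^\top Ax\bigr)
\end{equation}
and $s=\min\{N,\,e^{2\gamma(A)R^2}\}$.
\end{definition}

\begin{theorem}\label{th:column}
For every $X$ and every index $j$,
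\begin{equation}\label{eq:column}
\sum_{i=1}^NP_{ij}\leqslant\exp\Bigl(\max_{m\in\operatorname{conv}\{x_1,\dots,x_N\}}m^\top A(x_j-m)\Bigr).
\end{equation}
If $X\in B_R^N$, then all column sums of $P$ are at most $s$, and
\begin{equation}\label{eq:colcons}
\|P\|\leqslant\sqrt s,\qquad \Bigl\|\sum_iM_i\Bigr\|\leqslant\min\{N/2,\,s\}.
\end{equation}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:column}.
\end{proof}

\begin{remark}\label{rem:gamma}
We always have $\|A\|/8\leqslant\gamma(A)\leqslant\|A\|$. For the lower bound, take for $x$ half of a top left singular vector. Equality in the upper bound means that $x^\top Ax=-\|A\|$ for some unit $x$, that is, $-\|A\|$ is an eigenvalue of $A$. If $A$ is skew-symmetric, then $\gamma(A)=\|A\|/2$. If $A\succeq0$, then $\|Ax\|^2\leqslant\|A\|\,x^\top Ax$, which gives $\gamma(A)=\|A\|/8$.
\end{remark}

\subsection{Can the column bound be lowered?}

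Let $x,y$ attain the maximum in Definition~\ref{def:gamma}. Take $N-1$ tokens equal to $Rx$ and one token equal to $Ry$. The column sum of the last token is at least
\begin{equation}
\frac{(N-1)\,e^{2\gamma(A)R^2}}{N-1+e^{2\gamma(A)R^2}}.
\end{equation}
Letting $N\to\infty$ shows that, for every $A$ and $R$, the supremum of the column sums over all lengths and inputs is exactly $e^{2\gamma(A)R^2}$.

\section{A sharper upper bound for the self-attention Jacobian}

The query term in \eqref{eq:diff} is block diagonal, so it cannot grow with $N$. The key term couples different rows, and it is large when many rows are sensitive to the same key. We therefore sum over the rows before taking a norm.

\begin{theorem}\label{th:main}
For every head and every $X$,
\begin{equation}\label{eq:main}
\|\J(X)\|\leqslant U(X)\coloneqq\|W\|\|P\|+\max_i\|W^\top C_iA^\top\|+\kappa(X),
\end{equation}
where
\begin{equation}\label{eq:kappa}
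\kappa(X)=\min\Bigl\{\Bigl\|\sum_i\|T_i\|^2q_iq_i^\top\Bigr\|,\ \Bigl\|\sum_i\|q_i\|^2T_iT_i^\top\Bigr\|\Bigr\}^{1/2}.
\end{equation}
Let $X\in B_R^N$, and let $G$ be the matrix with entries $G_{ij}=P_{ij}(1-P_{ij})$. Then
\begin{align}
U(X)&\leqslant\|W\|\Bigl(\|P\|+2\|X\|^2\|A\|\max_i\|M_i\|\Bigr),\label{eq:a}\\
U(X)&\leqslant\|W\|\Bigl(\|P\|+2\beta\bigl(\|G\|+\|G\|_\infty\bigr)\Bigr),\label{eq:b}\\
U(X)&\leqslant\|W\|\Bigl(\|P\|+\beta+\beta\,\bigl\|\textstyle\sum_iM_i\bigr\|^{1/2}\Bigr).\label{eq:c}
\end{align}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:main}.
\end{proof}

The two matrices in \eqref{eq:kappa} have sizes $D\times D$ and $N\times N$, whereas $\J(X)$ has size $Nd\times ND$. Substituting \eqref{eq:colcons} into \eqref{eq:c} gives a bound that does not involve $X$.

\begin{corollary}\label{cor:uniform}
For every $X\in B_R^N$,
\begin{equation}\label{eq:uniform}
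\|\J(X)\|\leqslant U(X)\leqslant\|W\|\Bigl(\sqrt s+\beta+\beta\min\bigl\{\sqrt{N/2},\,e^{\gamma(A)R^2}\bigr\}\Bigr).
\end{equation}
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{th:main} uses only \eqref{eq:diff} and the fact that $P$ is row-stochastic, so the theorem also holds under any fixed mask. Theorem~\ref{th:column} needs unmasked attention: under a causal mask with $A=0$, the first column sum is $1+\frac12+\dots+\frac1N$.
\end{remark}

\subsection{Comparison with earlier bounds}\label{sec:compare}

We first state the earlier results in our notation.

\begin{theorem}[Yudin et al.\ \cite{yudin}, Theorem 3 and Proposition 1]\label{th:yudin}
The norm $\|\J(X)\|$ is at most the right-hand side of \eqref{eq:a}. On $B_R^N$ it is also at most $\|W\|\sqrt N(1+2\beta)$.
\end{theorem}

By \eqref{eq:a} and \eqref{eq:uniform}, $U(X)$ exceeds neither bound. The second one already improves the $\mathcal O(\sqrt N)$ bound of \cite{castin}.

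The gain over the first bound is unbounded. Take the two-sink input of Appendix~\ref{app:phase} with $\beta\geqslant\log N$, and let $N\to\infty$. There $\|X\|^2\geqslant N-2$ and $\max_i\|M_i\|\to1/2$, so the first bound of Theorem~\ref{th:yudin} is at least $(1-o(1))\beta N$. Both $U(X)$ and the true norm equal $(1+o(1))\beta\sqrt{N/2}$.

The next two results concern the mean-field form of attention. For a probability measure $\mu$ on the ball of radius $R$, put
\[
m(q,\mu)=\frac{\int e^{\langle q,y\rangle}y\,d\mu(y)}{\int e^{\langle q,y\rangle}\,d\mu(y)}.
\]
Mean-field attention sends $\mu$ to its image under $x\mapsto W^\top m(A^\top x,\mu)$. We write $L_{\rm mf}$ for its Lipschitz constant in the Wasserstein distance $\mathcal W_2$.

\begin{theorem}[Castin et al.\ \cite{castin}, Lemma 3.2, Theorem 3.5, Proposition 3.6]\label{th:castin}
For all $N$,
\[
\Lip(\Attn;B_R^N)\leqslant L_{\rm mf}\leqslant\|W\|(1+3\beta)e^{2\beta}.
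\]
Let $W=I$, and let $\gamma_0=\max\{-a_{\min},a_{\max}/8\}$, where $a_{\min}$ and $a_{\max}$ are the extreme real eigenvalues of $A$. Then $L_{\rm mf}\geqslant(1-o(1))\frac{\gamma_0}{2}R^2e^{\gamma_0R^2}$ as $R\to\infty$.
\end{theorem}

\begin{theorem}[Gibson and Reisinger \cite{gibson}, Corollary 2]\label{th:gibson}
For probability measures $\mu,\nu$ on the ball of radius $R$,
\[
\|m(q,\mu)-m(q,\nu)\|\leqslant(1+2R\|q\|)\,e^{R\|q\|}\,\mathcal W_2(\mu,\nu).
\]
\end{theorem}

After adding the query term, Theorem~\ref{th:gibson} gives the Lipschitz bound $\|W\|(\beta+(1+2\beta)e^\beta)$. Corollary~\ref{cor:uniform} lowers this to $\|W\|(\beta+(1+\beta)e^{\gamma(A)R^2})$. By Remark~\ref{rem:gamma}, the gain is exponential in $R^2$ unless $-\|A\|$ is an eigenvalue of $A$. For example, if $W^Q=W^K$, then $e^\beta$ becomes $e^{\beta/8}$.

The bound of Emadi \cite{emadi} is stated in a different norm. Converted to the Frobenius norm, it is at least $\|W\|\sqrt N(1+2\theta\beta)$, where $R=\max_i\|x_i\|$ and $\theta=\max_i\|M_i\|_{\infty\to1}$. For a unit vector $u$, the entries of $Xu$ lie in $[-R,R]$. Hence $\|C_i\|\leqslant\theta R^2$ and $\|T_i\|\leqslant\theta R\|W\|$, so $U(X)\leqslant\|W\|(\sqrt N+\theta\beta(1+\sqrt N))$, which is again no larger.

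Finally, \eqref{eq:b} is optimal up to a constant among all bounds in terms of $P$, $\beta$ and $\|W\|$. This holds for each attention map separately, once $\beta$ is large enough.

\begin{proposition}\label{prop:everyP}
Let $P$ be any row-stochastic $N\times N$ matrix with positive entries, and let $\beta\geqslant3\|(\log P_{ij})_{i,j}\|$. There are a head with $D=d=N+3$, $\|A\|\leqslant\beta$, $\|W\|=1$ and an input $X\in B_1^N$ with attention map $P$ such that
\[
\|\J(X)\|\geqslant\tfrac1{13}\Bigl(\|P\|+2\beta\bigl(\|G\|+\|G\|_\infty\bigr)\Bigr).
\]
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:everyP}.
\end{proof}

\section{The Lipschitz constant of a given head}

We now fix the weights and maximize over the input. Besides $\gamma(A)$ we need one more parameter. It measures how far a value can move while its logit stays fixed:
\begin{equation}
\omega=\max\bigl\{\|A^\top x\|\,\|W^\top z\|:\ \|x\|\leqslant1,\ \|z\|\leqslant1,\ x^\top Az=0\bigr\}.
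\end{equation}

\begin{theorem}\label{th:head}
For all $A$, $W$, $R>0$ and $N\geqslant3$,
\begin{equation}
10^{-4}\Lambda\leqslant\Lip(\Attn;B_R^N)\leqslant\max_{X\in B_R^N}U(X)\leqslant4\Lambda,
\end{equation}
where $s=\min\{N,e^{2\gamma(A)R^2}\}$ and
\begin{equation}
\Lambda=\|W\|\beta+\sqrt s\,\Bigl(\|W\|(1+\log s)+\omega R^2\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:head}.
\end{proof}

\begin{remark}
A hyperplane meets every two-dimensional singular subspace in at least a line. Therefore
\[
\max\{\sigma_2(W)\|A\|,\ \|W\|\sigma_2(A)\}\leqslant\omega\leqslant\|W\|\|A\|.
\]
If the two largest singular values of $W$, or those of $A$, are comparable, then the Lipschitz constant has order
\[
\|W\|\,(1+\beta)\min\{\sqrt N,\,e^{\gamma(A)R^2}\}.
\]
The parameter $\omega$ cannot be dropped. For $D=1$ we have $\omega=0$, and for $N\leqslant e^{\beta/4}$ the order is only $\|W\|(\beta+\sqrt N\log N)$.
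\end{remark}

For long sequences $\omega$ no longer affects the order.

\begin{corollary}\label{cor:meanfield}
For all $A$, $W$ and $R>0$,
\[
\tfrac14\,10^{-4}\,\|W\|(1+\beta)e^{\gamma(A)R^2}\leqslant L_{\rm mf}\leqslant\|W\|\Bigl(\beta+(1+\beta)e^{\gamma(A)R^2}\Bigr).
\]
\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:head}.
\end{proof}

The true exponent is thus $\gamma(A)$, and in general it differs from all the exponents in Theorems~\ref{th:castin} and~\ref{th:gibson}. For $A=\diag(8,-1)$ we have $\gamma_0=1$ and $\gamma(A)<\|A\|$, while $x=(1/2,\sqrt3/2)$ shows that $\gamma(A)>11/8$. For skew-symmetric $A$, real eigenvalues give no exponential lower bound, while $\gamma(A)=\|A\|/2$.

\section{Exact leading constants}

Fix $D\geqslant2$ and $d\geqslant1$. Let $L^*(N,\beta)$ be the supremum of $\Lip(\Attn;B_R^N)$ over all heads with $\|W\|\leqslant1$ and $\|A\|R^2\leqslant\beta$. This is the best bound that can be stated in terms of $N$ and $\beta$ alone. Put
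\begin{equation}
\tau=\frac{\log N}{\beta},\qquad\lambda=Ne^{-2\beta},\qquad
\psi(\lambda)=\max_{k\in\{1,2,\dots\}}\frac{4k\lambda^2}{(k+\lambda)^4}.
\end{equation}

\begin{theorem}\label{th:phase}
As $\min\{N,\beta\}\to\infty$, uniformly in $\tau$, $D$ and $d$,
\begin{equation}
L^*(N,\beta)=(1+o(1))\,\beta\sqrt{N\Phi},\qquad
\Phi=\begin{cases}
1/2,&\tau\leqslant1,\\
\tau(2-\tau)/2,&1\leqslant\tau\leqslant1+1/\sqrt2,\\
1/4,&1+1/\sqrt2\leqslant\tau\leqslant2,\\
\psi(\lambda),&\tau\geqslant2.
\end{cases}
\end{equation}
If also $\lambda\to\infty$, then $L^*(N,\beta)=(1+o(1))\frac{3\sqrt3}{8}\beta e^\beta$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:phase}.
\end{proof}

The coefficient $2$ of $\beta\sqrt N$ in Theorem~\ref{th:yudin} is thus replaced by the optimal value $1/\sqrt2$. The coefficient $2$ of $\beta e^\beta$ that follows from Theorem~\ref{th:gibson} is replaced by the optimal value $3\sqrt3/8$. For $A$ a negative multiple of the identity, the example of \cite[Proposition~3.6]{castin} corresponds to the point $\tau=2$, where it turns out to be extremal.

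The regimes correspond to different extremal inputs. For $\tau\leqslant1+1/\sqrt2$, two sinks with opposite values share almost all the attention. For $\tau$ between $1+1/\sqrt2$ and $2$, one sink takes half of it. For large $\lambda$, about $\lambda/3$ sinks together take a quarter of it.

\section{Conclusion}

The growth of the Lipschitz constant of self-attention with the sequence length is governed by the columns of the attention map. Bounding them gives a Jacobian estimate that improves the earlier Euclidean bounds at every input. Its maximum over a ball has the correct order for every head, and the correct leading constant in the worst case.

The constant $10^{-4}$ in Theorem~\ref{th:head} is not optimized, and the two-sided results concern a single unmasked head. We ran no experiments. At the logit scales reported for trained language models in \cite{castin} one has $s=N$, so the gain there comes from Theorem~\ref{th:main} rather than from the exponent $\gamma(A)$.

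\appendix

\section{Proof of Theorem~\ref{th:column}}\label{app:column}

Fix $j$ and put
\[
c=\sum_iP_{ij},\qquad\nu_i=P_{ij}/c,\qquad m=\sum_i\nu_ix_i,\qquad H=-\sum_i\nu_i\log\nu_i.
\]
Then $\nu$ is a positive probability vector, so $m$ lies in the convex hull of the tokens. Let $Z_i=\sum_k\exp(x_i^\top Ax_k)$. By Jensen's inequality,
\[
\log Z_i=\log\sum_k\nu_k\frac{\exp(x_i^\top Ax_k)}{\nu_k}\geqslant x_i^\top Am+H.
\]
Hence, for every $i$,
\[
\log c+\log\nu_i=\log P_{ij}=x_i^\top Ax_j-\log Z_i\leqslant x_i^\top A(x_j-m)-H.
\]
Multiply by $\nu_i$ and sum over $i$. This gives $\log c-H\leqslant m^\top A(x_j-m)-H$, which proves \eqref{eq:column}.

If $X\in B_R^N$, then $\|m\|,\|x_j\|\leqslant R$, so $c\leqslant e^{2\gamma(A)R^2}$. Since also $c\leqslant N$, we get $c\leqslant s$. The squared spectral norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. Hence $\|P\|^2\leqslant s$. Finally, $0\preceq\sum_iM_i\preceq\sum_i\diag(P_{i,:})\preceq sI$, and $\|M_i\|\leqslant1/2$ for each $i$. This proves \eqref{eq:colcons}. \qed

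\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\paragraph{Proof of \eqref{eq:main}.}
The value term in \eqref{eq:diff} is the map $E\mapsto PEW$, of norm $\|P\|\|W\|$. The query term is block diagonal, of norm $\max_i\|W^\top C_iA^\top\|$. For the key term we have two estimates:
\begin{align*}
\sum_i\|T_i^\top Eq_i\|^2&\leqslant\sum_i\|T_i\|^2\|Eq_i\|^2
=\operatorname{tr}\Bigl(E\Bigl[\sum_i\|T_i\|^2q_iq_i^\top\Bigr]E^\top\Bigr),\\
\sum_i\|T_i^\top Eq_i\|^2&\leqslant\sum_i\|q_i\|^2\|T_i^\top E\|_F^2
=\operatorname{tr}\Bigl(E^\top\Bigl[\sum_i\|q_i\|^2T_iT_i^\top\Bigr]E\Bigr).
\end{align*}
Each trace is at most $\|E\|_F^2$ times the norm of the bracketed matrix. So the key term has norm at most $\kappa(X)$, and the triangle inequality gives \eqref{eq:main}.

\paragraph{Proof of \eqref{eq:a}.}
Let $\mu=\max_i\|M_i\|$. Then $\|C_i\|\leqslant\mu\|X\|^2$, $\|T_i\|\leqslant\mu\|X\|\|W\|$ and $\|\sum_iq_iq_i^\top\|=\|XA\|^2$. Using the first matrix in \eqref{eq:kappa}, each of the last two summands of $U(X)$ is at most $\mu\|W\|\|X\|^2\|A\|$.

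\paragraph{Proof of \eqref{eq:b}.}
Since $x_j-m_i=\sum_{k\neq j}P_{ik}(x_j-x_k)$, we have $P_{ij}\|x_j-m_i\|\leqslant2RG_{ij}$. From $C_i=\sum_jP_{ij}(x_j-m_i)x_j^\top$ we get $\|C_i\|\leqslant2R^2\|G\|_\infty$. For $z\in\R^N$ we also get $\|T_i^\top z\|\leqslant2R\|W\|\sum_jG_{ij}|z_j|$. Since $\|q_i\|\leqslant\|A\|R$,
\[
\sum_i\|q_i\|^2\|T_i^\top z\|^2\leqslant4\beta^2\|W\|^2\|G\|^2\|z\|^2.
\]
The second matrix in \eqref{eq:kappa} therefore gives $\kappa(X)\leqslant2\beta\|W\|\|G\|$.

\paragraph{Proof of \eqref{eq:c}.}
Put $Y_i=M_i^{1/2}XW$. Then $T_iT_i^\top=M_i^{1/2}Y_iY_i^\top M_i^{1/2}$ and $\|Y_i\|^2=\|W^\top C_iW\|$. Hence $T_iT_i^\top\preceq\|W^\top C_iW\|\,M_i$, and
\begin{equation}\label{eq:kappacov}
\kappa(X)\leqslant\max_i\Bigl(\|q_i\|\,\|W^\top C_iW\|^{1/2}\Bigr)\,\Bigl\|\sum_iM_i\Bigr\|^{1/2}.
\end{equation}
For a unit vector $u$, the number $u^\top C_iu$ is the variance of a variable with values in $[-R,R]$. So $\|C_i\|\leqslant R^2$. The query term and the first factor in \eqref{eq:kappacov} are then both at most $\beta\|W\|$. \qed

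\section{Proof of Proposition~\ref{prop:everyP}}\label{app:everyP}

Let $f_1,\dots,f_N,a,b,c$ be an orthonormal basis of $\R^{N+3}$, and let $\xi\in\{\pm1\}^N$. Put
\[
x_j=\frac{f_j+a+\xi_jb}{\sqrt3},\qquad W=bb^\top,\qquad A=3\sum_{i,j}(\log P_{ij})f_if_j^\top+A_1,
\]
where $A_1$ is one of $0$, $\beta ac^\top$, $\beta cb^\top$. The matrix $A$ is block diagonal, so $\|A\|\leqslant\beta$. All tokens are orthogonal to $c$, so $x_i^\top Ax_j=\log P_{ij}$ and the attention map is $P$. We apply \eqref{eq:diff} to each choice of $A_1$. Expectations are over uniformly random $\xi$.

\begin{enumerate}
\item Let $A_1=0$ and $\varepsilon_j=z_jb$. Then $(\J E)_i=(Pz)_i\,b$, so $\|\J\|\geqslant\|P\|$.
\item Let $A_1=\beta ac^\top$ and $\varepsilon_j=\xi_jz_jc$. Only the key term survives, and $(\J E)_i=\frac\beta3\bigl(\xi^\top M_i\diag(z)\xi\bigr)b$. The diagonal of $M_i$ is the $i$-th row of $G$, so the expectation is $\frac\beta3(Gz)_i\,b$. Take for $z$ a top right singular vector of $G$. By convexity of the norm, some $\xi$ gives $\|\J\|\geqslant\frac\beta3\|G\|$.
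\item Let $A_1=\beta cb^\top$, and perturb only token $i$, by $c$. Only the query term survives, and $(\J E)_i=\frac\beta3(\xi^\top M_i\xi)\,b$. Its expectation is $\frac\beta3\sum_jG_{ij}\,b$. Hence some $i$ and $\xi$ give $\|\J\|\geqslant\frac\beta3\|G\|_\infty$.
\end{enumerate}
The largest of these three lower bounds is at least their average with weights $\frac1{13},\frac6{13},\frac6{13}$. \qed

\section{Proofs of Theorem~\ref{th:head} and Corollary~\ref{cor:meanfield}}\label{app:head}

Replacing $(X,A)$ by $(X/R,R^2A)$ changes neither $\J$ nor $U$, and all quantities are homogeneous in $W$. So we may assume $R=1$ and $\|W\|=1$, and then $\beta=\|A\|$. Write $L=\Lip(\Attn;B_1^N)$ and $\gamma=\gamma(A)$. If $A=0$, then $L=U(X)=\Lambda=1$, so assume $A\neq0$.

\subsection{Upper bound}

Fix $i$, and let $v$ be the standard deviation of the logit $\langle q_i,x_j\rangle$ when $j$ is drawn from $P_{i,:}$. By Remark~\ref{rem:gamma}, $v\leqslant\beta\leqslant8\gamma$. The logit differs from $-\log(e/P_{ij})$ by a constant, and $t\mapsto\log^2t$ is concave on $[e,\infty)$. Jensen's inequality gives
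\[
v^2\leqslant\sum_jP_{ij}\log^2(e/P_{ij})\leqslant\log^2(eN).
\]
Since $\log s=\min\{\log N,2\gamma\}$, the two estimates imply $v\leqslant1+4\log s$.

Suppose $q_i\neq0$, and put $\hat q=q_i/\|q_i\|$ and $\Pi=I-\hat q\hat q^\top$. Then
\[
\|q_i\|\,W^\top x_j=\|q_i\|\,W^\top\Pi x_j+\langle q_i,x_j\rangle\,W^\top\hat q.
\]
The first summand has norm at most $\omega$, because $x_i^\top A\Pi x_j=0$. So in every unit direction the left-hand side has standard deviation at most $\omega+v$. This means
\[
\|q_i\|\,\|W^\top C_iW\|^{1/2}\leqslant\omega+1+4\log s,
\]
which is trivially true also for $q_i=0$. By \eqref{eq:kappacov}, \eqref{eq:colcons} and $\|C_i\|\leqslant1$,
\[
U(X)\leqslant\sqrt s+\beta+\sqrt s\,(\omega+1+4\log s)\leqslant4\Lambda.
\]

\subsection{Lower bound}

Let $u$ be a top left singular vector of $W$. Then $\|W^\top Y\|\geqslant\|u^\top Y\|$ for every vector or matrix $Y$ with $D$ rows. Put
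\[
\Delta=\min\{2\gamma,\ \log(N/3)\}\geqslant0,\qquad\ell=Le^{-\Delta/2}.
\]

\begin{lemma}\label{lem:slab}
Let $\|x\|\leqslant1$ and $q=A^\top x\neq0$. Put $\hat q=q/\|q\|$ and $h=\langle\hat q,x\rangle$. Assume that $h\leqslant1/2$ and $\|q\|(1-h)\geqslant\Delta$, and let
\[
S=\{z:\ \|z\|\leqslant1,\ 0\leqslant\langle q,z-x\rangle\leqslant\Delta\}.
\]
Then $1\leqslant20\ell$, and $\|q\|\,\|W^\top(z-z')\|\leqslant1140\ell$ for all $z,z'\in S$.
\end{lemma}

\begin{proof}
Let $y=x+r(\hat q-x)$ with $r=\Delta/(\|q\|(1-h))\in[0,1]$. Then $\|y\|\leqslant1$ and $\langle q,y-x\rangle=\Delta$. Fix $z\in S$ and put $t=\langle q,z-x\rangle$. Form an input from three groups of tokens, equal to $y$, $z$ and $x$, of sizes
\[
n_y=\lfloor Ne^{-\Delta}/3\rfloor,\qquad n_z=\lfloor Ne^{-t}/3\rfloor,\qquad n_x=N-n_y-n_z\geqslant N/3.
\]
We keep the groups distinct even if the points coincide. Each token of the $x$-group gives the three groups attention proportional to
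\[
w_y=n_ye^\Delta/N,\qquad w_z=n_ze^t/N,\qquad w_x=n_x/N.
\]
Both arguments of the floor are at least $1$, so $w_y,w_z\in[1/6,1/3]$. Thus $Z=w_x+w_y+w_z\leqslant5/3$ and $p=w_y/Z\geqslant1/10$. Let $m=(w_xx+w_yy+w_zz)/Z$.

Perturb each token of the $y$-group by $\varepsilon/\sqrt{n_y}$, where $\|\varepsilon\|=1$. By \eqref{eq:diff}, each output in the $x$-group has differential
\[
\frac p{\sqrt{n_y}}\,W^\top\bigl(I+(y-m)q^\top\bigr)\varepsilon.
\]
Since $n_x/n_y\geqslant e^\Delta$, maximizing over $\varepsilon$ gives
\begin{equation}\label{eq:block}
\bigl\|W^\top\bigl(I+(y-m)q^\top\bigr)\bigr\|\leqslant10\ell.
\end{equation}

First take $z=x$. Then $y-m=(1-p)(y-x)$ is a nonnegative multiple of $\hat q-x$. Choose the sign of $u$ so that its angle $\varphi$ with $\hat q$ is at most $\pi/2$. The left-hand side of \eqref{eq:block} is at least the norm of
\[
g=u+\langle u,y-m\rangle\,q.
\]
If $\varphi\geqslant\pi/6$, the component of $g$ orthogonal to $\hat q$ has norm $\sin\varphi\geqslant1/2$. If $\varphi<\pi/6$, then $h\leqslant1/2$ gives
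\begin{align*}
\langle u,\hat q-x\rangle&\geqslant(1-h)\cos\varphi-\sqrt{1-h^2}\sin\varphi\\
&\geqslant\tfrac12\sqrt{1-h}\,\Bigl(\sqrt{3(1-h)}-\sqrt{1+h}\Bigr)\geqslant0,
\end{align*}
so $\langle g,\hat q\rangle\geqslant\cos\varphi\geqslant1/2$. In both cases $\|g\|\geqslant1/2$, and hence $1\leqslant20\ell$.

For every $z\in S$, inequality \eqref{eq:block} now gives
\[
\|q\|\,\|W^\top(y-m)\|\leqslant10\ell+1\leqslant30\ell.
\]
For $z=x$ we have $w_x+w_z=1-n_y/N\geqslant2/3$ and $w_y\leqslant1/3$, so $1-p\geqslant2/3$. Therefore $\|q\|\|W^\top(y-x)\|\leqslant45\ell$. For general $z$, the identity $w_z(y-z)=Z(y-m)-w_x(y-x)$ gives
\[
\|q\|\,\|W^\top(y-z)\|\leqslant6\bigl(\tfrac53\cdot30+45\bigr)\ell=570\ell.
\]
The point $y$ does not depend on $z$, so the triangle inequality finishes the proof. \qed
\end{proof}

We now bound the parts of $\Lambda$ in turn.

\paragraph{The terms $1$ and $\log s$.}
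Let $x$ maximize $\|A^\top x\|-x^\top Ax$ over the unit ball. Since $\gamma>0$, we have $q=A^\top x\neq0$, and $\|q\|(1-h)=2\gamma\geqslant\Delta$. The value of the objective at $tx$ is $\|q\|(t-t^2h)$. On $[0,1]$ this is largest at $t=1$, so $h\leqslant1/2$. Lemma~\ref{lem:slab} applies and gives $1\leqslant20\ell$.

Consider the ball that has the segment from $h\hat q$ to $(h+\Delta/\|q\|)\hat q$ as a diameter. This segment lies in $[-\hat q,\hat q]$, so the ball is contained in the unit ball, and therefore in $S$. It contains two points with $z-z'=\Delta u/\|q\|$. Hence $\Delta\leqslant1140\ell$.

\paragraph{The term $\omega$.}
If $\omega\leqslant4\Delta$, then $\omega\leqslant4560\ell$. Otherwise let $x_0,z_0$ attain the maximum that defines $\omega$, and take $x=x_0/2$. Then $h\leqslant1/2$ and $\|q\|\geqslant\omega/2>2\Delta$, so Lemma~\ref{lem:slab} applies. Since $\langle q,z_0\rangle=0$, both points $x\pm z_0/2$ lie in $S$. Hence $\omega/2=\|q\|\|W^\top z_0\|\leqslant1140\ell$. In both cases $\omega\leqslant4560\ell$.

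\paragraph{The term $\beta$.}
The input $X=0$ shows that $L\geqslant1$. Let $u'$ be a top right singular vector of $A$ with $\langle u,u'\rangle\geqslant0$, and put $z=(u+u')/\|u+u'\|$. Then $\|W^\top z\|\geqslant1/\sqrt2$ and $\|Az\|\geqslant\beta/\sqrt2$. Let $k=\lfloor(N-1)/2\rfloor$, so that $2k/N\geqslant1/2$. Take $k$ tokens equal to $z$, $k$ tokens equal to $-z$, and the remaining one or two equal to $0$.

A zero token attends uniformly. By \eqref{eq:diff}, its diagonal block of $\J$ is
\[
W^\top\Bigl(\frac1NI+\frac{2k}Nzz^\top A^\top\Bigr).
\]
Hence $L\geqslant\beta/4-1/3$. Together with $L\geqslant1$ this gives $\beta\leqslant6L$.

\paragraph{Summation.}
We have $s\leqslant3e^\Delta$, so $1+\log s\leqslant2.1+\Delta$. Therefore
\[
\Lambda\leqslant\beta+\sqrt3\,e^{\Delta/2}(2.1+\Delta+\omega)\leqslant6L+\sqrt3\,(42+1140+4560)L<10^4L.
\]
This proves Theorem~\ref{th:head}. \qed

\subsection{The mean-field constant}

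We return to general $R$ and $W$. Take $N\geqslant\max\{3,e^{2\gamma R^2}\}$. Then $\sqrt s=e^{\gamma R^2}$, and $1+\log s\geqslant(1+\beta)/4$ by Remark~\ref{rem:gamma}. The lower bound in Corollary~\ref{cor:meanfield} follows from Theorem~\ref{th:head} and the first inequality of Theorem~\ref{th:castin}.

For the upper bound, let $\mu,\nu$ be the empirical measures of $X,Y\in B_R^N$. By Birkhoff's theorem we can order the tokens so that $\|X-Y\|_F=\sqrt N\,\mathcal W_2(\mu,\nu)$. The images of $\mu$ and $\nu$ are the empirical measures of $\Attn(X)$ and $\Attn(Y)$. Their distance is at most $\|\Attn(X)-\Attn(Y)\|_F/\sqrt N$, so Corollary~\ref{cor:uniform} gives the claimed bound for such pairs. These pairs are dense among all pairs of probability measures on the ball, and mean-field attention is continuous by Theorem~\ref{th:castin}. The bound therefore holds for all pairs. \qed

\section{Proof of Theorem~\ref{th:phase}}\label{app:phase}

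We rescale to $R=1$, assume that $\beta$ is large, and write $\eta=(\log\beta)/\beta$ and $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:psi}
Let $\lambda\geqslant1$.
\begin{enumerate}
\item[(a)] The maximum defining $\psi(\lambda)$ is attained at some $k\leqslant\lceil\lambda/3\rceil\leqslant\lambda$. Moreover, $\lambda\psi(\lambda)\geqslant1/4$, and $\lambda\psi(\lambda)\to27/64$ as $\lambda\to\infty$.
\item[(b)] If $\zeta\geqslant\lambda$ and $w_1,\dots,w_n\in[0,1]$, then
\[
\frac{4\zeta^2\sum_jw_j^2}{(\zeta+\sum_jw_j)^4}\leqslant\psi(\lambda).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\lambda\psi(\lambda)=\max_kf(k/\lambda)$, where $f(r)=4r/(1+r)^4$. This function increases up to $f(1/3)=27/64$ and then decreases. This gives the location of the maximum and the limit. For $k=\lfloor\lambda\rfloor$ we have $k/\lambda\in[1/2,1]$, so $f(k/\lambda)\geqslant f(1)=1/4$.

(b) Write $\sum_jw_j=k+t$ with an integer $k\geqslant0$ and $t\in[0,1)$. By convexity, $\sum_jw_j^2\leqslant k+t^2$. The derivative of $(k+t^2)/(\zeta+k+t)^4$ in $t$ has the sign of
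\[
-t^2+(k+\zeta)t-2k.
\]
On $[0,1]$ this expression is nonnegative if $k=0$ and increasing if $k\geqslant1$. In both cases the maximum over $t\in[0,1]$ is at an endpoint. So the left-hand side in (b) is at most $\psi(\zeta)$.

It remains to show that $\psi(\zeta)\leqslant\psi(\lambda)$. Let $k\leqslant\lceil\zeta/3\rceil$ attain $\psi(\zeta)$, and put $\zeta'=\max\{\lambda,\lceil\zeta/3\rceil\}$. Then $k\leqslant\zeta'\leqslant\zeta$. The function $r\mapsto r^2/(k+r)^4$ decreases for $r\geqslant k$, so $\psi(\zeta)\leqslant\psi(\zeta')$. For $\zeta>1$ the number $\lceil\zeta/3\rceil$ is an integer smaller than $\zeta$. Repeating the step therefore reaches $\lambda$ after finitely many iterations. \qed
\end{proof}

The next lemma solves the extremal problem for a single row.

\begin{lemma}\label{lem:row}
Let $X\in B_1^N$, $\|q\|\leqslant\beta$ and $\|u\|\leqslant1$. Put $p=\sm(Xq)$, $y=Xu$ and $\bar y=\sum_jp_jy_j$. Then
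\[
F\coloneqq\|\M(p)y\|^2=\sum_jp_j^2(y_j-\bar y)^2\leqslant(1+o(1))\Phi,
\]
where the $o(1)$ term depends only on $\beta$.
\end{lemma}

\begin{proof}
All $y_j$ lie in $[-1,1]$, so $\sum_jp_j(y_j-\bar y)^2\leqslant1$. We also use a consequence of the parallelogram law. If $\langle q,x_j\rangle$ and $\langle q,x_k\rangle$ are both at least $\beta h$, then $\|x_j+x_k\|\geqslant2h_+$, and so
\begin{equation}\label{eq:cap}
(y_j-y_k)^2\leqslant\|x_j-x_k\|^2\leqslant4(1-h_+^2).
\end{equation}

\emph{Case $\tau\leqslant1$.} Here $F\leqslant\|\M(p)\|\,y^\top\M(p)y\leqslant1/2$.

\emph{Case $1<\tau<2$.} Let $H=\{j:p_j\geqslant1/\beta\}$. The indices outside $H$ contribute at most $1/\beta$ to $F$. Since $p_j\leqslant e^{\langle q,x_j\rangle+\beta}/N$, every $j\in H$ satisfies $\langle q,x_j\rangle\geqslant\beta h$ with $h=\tau-1-\eta$.

Keep $y$, $\bar y$ and $H$ fixed, and maximize the convex function $r\mapsto\sum_{j\in H}r_j^2(y_j-\bar y)^2$ over the polytope
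\[
\Bigl\{r\in\R^N_{\geqslant0}:\ \sum_jr_j=1,\ \sum_jr_jy_j=\bar y\Bigr\},
\]
which contains $p$. The maximum is attained at a vertex, and a vertex has at most two nonzero entries. With one nonzero entry the value is $0$. With two, say $r_j$ and $r_k$, we have
\[
r_j|y_j-\bar y|=r_k|y_k-\bar y|=r_jr_k|y_j-y_k|\leqslant|y_j-y_k|/4.
\]
If both indices lie in $H$, the value is at most $(1-h_+^2)/2$ by \eqref{eq:cap}. Otherwise it is at most $1/4$. In this range $\Phi=\max\{1/4,(1-(\tau-1)^2)/2\}$. Hence $F\leqslant\Phi+\eta+1/\beta$, which suffices because $\Phi\geqslant1/4$.

\emph{Case $\tau\geqslant2$.} Now $\lambda\geqslant1$. Put $w_j=e^{\langle q,x_j\rangle-\beta}\in[e^{-2\beta},1]$ and $Z=\sum_jw_j\geqslant\lambda$, so that $p_j=w_j/Z$. Let
\[
H=\{j:w_j\geqslant1/\beta\},\qquad Z_1=\sum_{j\in H}w_j,\qquad Z_0=Z-Z_1.
\]
The indices outside $H$ contribute at most $1/(\beta\lambda)$ to $F$. For $j,k\in H$, inequality \eqref{eq:cap} with $h=1-\eta$ gives $|y_j-y_k|\leqslant\delta\coloneqq\sqrt{8\eta}$. Hence $|y_j-\bar y|\leqslant\delta+2Z_0/Z$ for $j\in H$. Since $\sum_jp_j^2\leqslant1/\lambda$, we obtain
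\[
F\leqslant\frac{4Z_0^2\sum_{j\in H}w_j^2}{Z^4}+\frac{4\delta+\delta^2+1/\beta}{\lambda}.
\]
Put $\zeta=Z_0+\beta e^{-2\beta}Z_1\geqslant Z_0$. From $Z_0\geqslant(N-|H|)e^{-2\beta}$ and $\beta Z_1\geqslant|H|$ we get $\zeta\geqslant\lambda$. Also $\zeta+Z_1\leqslant(1+\beta e^{-2\beta})Z$. By Lemma~\ref{lem:psi}(b), the first summand is at most $(1+\beta e^{-2\beta})^4\psi(\lambda)$. By Lemma~\ref{lem:psi}(a), the second is $o(1)\,\psi(\lambda)$. \qed
\end{proof}

\paragraph{Reduction to the key term.}
By Lemma~\ref{lem:psi}(a) and the definition of $\Phi$, we have $N\Phi\geqslant\frac14\min\{N,e^{2\beta}\}$. The value and query terms in \eqref{eq:diff} together have norm at most
\[
\sqrt s+\beta\leqslant\min\{\sqrt N,e^\beta\}+\beta=o\bigl(\beta\sqrt{N\Phi}\bigr).
\]
It is therefore enough to estimate the key term from above and below.

\paragraph{Upper bound.}
Lemma~\ref{lem:row} gives $\|T_i\|^2\leqslant(1+o(1))\Phi$ for every $i$. By \eqref{eq:kappa}, $\kappa(X)^2\leqslant(1+o(1))N\beta^2\Phi$.

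\paragraph{Lower bound.}
Let $\mathbf e_1,\mathbf e_2$ be orthonormal vectors in $\R^D$. We use rank-one weights $A=-\mathbf e_1q^\top$ and $W=uw^\top$, where $\|q\|=\beta$ and $u,w$ are unit vectors. We place $n$ tokens at $-\mathbf e_1$ and call the remaining tokens sinks. Each of the $n$ tokens has $q_i=q$ and the same matrix $T_i=\M(p)y\,w^\top$, in the notation of Lemma~\ref{lem:row}. Taking $E$ proportional to $\M(p)y\,q^\top$ shows that the key term has norm at least $\beta\sqrt{nF}$. It remains to achieve $n=(1-o(1))N$ and $F\geqslant(1-o(1))\Phi$.

\emph{Two sinks, for $\tau\leqslant1+1/\sqrt2$.} Take $q=\beta\mathbf e_1$, $u=\mathbf e_2$ and $h=(\tau-1+\eta)_+$, which is less than $1$ for large $\beta$. Place the sinks at $h\mathbf e_1\pm\sqrt{1-h^2}\,\mathbf e_2$, so that $n=N-2$. Since $ne^{-\beta}\leqslant e^{\beta h}/\beta$, each sink has probability at least $1/(2+1/\beta)$. By symmetry $\bar y=0$. Hence
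\[
F\geqslant\frac{2(1-h^2)}{(2+1/\beta)^2}=(1-o(1))\Phi.
\]

\emph{One sink, for $1+1/\sqrt2<\tau<2$.} Place the sink at $\mathbf e_1$ and take $u=\mathbf e_1$, so that $n=N-1$. Since $\log N<2\beta$ and $D\geqslant2$, there is a vector $q$ of norm $\beta$ with $2\langle q,\mathbf e_1\rangle=\log(N-1)$. The sink then has probability $1/2$, and $\bar y=0$. Hence $F\geqslant1/4=\Phi$.

\emph{Several sinks, for $\tau\geqslant2$.} Take $q=\beta\mathbf e_1$ and $u=\mathbf e_1$. Place $k$ sinks at $\mathbf e_1$, where $k\leqslant\lambda$ attains $\psi(\lambda)$. Then $n=N-k\geqslant(1-e^{-2\beta})N$, and $\zeta=ne^{-2\beta}$ lies between $(1-e^{-2\beta})\lambda$ and $\lambda$. Each sink has $p_j=1/(k+\zeta)$ and $y_j-\bar y=2\zeta/(k+\zeta)$. Hence
\[
F\geqslant\frac{4k\zeta^2}{(k+\zeta)^4}\geqslant(1-e^{-2\beta})^2\,\psi(\lambda).
\]

This proves the asymptotic formula. If $\lambda\to\infty$, then Lemma~\ref{lem:psi}(a) gives $N\psi(\lambda)=(27/64+o(1))e^{2\beta}$, which is the last claim of the theorem. \qed

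\end{document}
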